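# STREAMING PATE: PRESERVING THE DIVERSITY OF WHOLE TRANSCRIPTS WITH LOGARITHMIC TEACHER SUPPORT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Hot PATE (Cohen et al., 2023) privately aggregates the next-token distributions of $n$ teachers. A token supported by $\tau$ teachers is transferred however small its probability, and no token is amplified much beyond its average probability. We study how far this guarantee extends to whole interactive transcripts of $\ell$ tokens, when the aggregator sees one round of distributions at a time and must release a token or stop. For $\tau<n$, every memoryless aggregator loses a factor exponential in $\ell$. We construct an $(\varepsilon,\delta)$-differentially private aggregator that loses only a factor $1-\alpha$ on every supported transcript and amplifies none. For $\varepsilon\le1$ and $\delta\le\alpha$, it needs support

$$\tau=O\!\left(\frac{\log (\ell+1)}{\alpha\varepsilon}\,\log^2\frac2\delta\right).$$

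It uses no public model and makes no assumption on the teachers. An efficient version costs another factor $1/\alpha$. We also prove that $\tau=\Omega(\log\ell/(\alpha\varepsilon))$ is necessary when $\alpha\le1/2$, $\delta\le1/(44n)$ and $\ell$ exceeds an absolute constant. In this range, the optimal support is therefore determined up to a factor $O(\log^2(1/\delta))$.

## 1 INTRODUCTION

In the PATE framework (Papernot et al., 2017; 2018), teachers are built from disjoint parts of a sensitive dataset and their answers are combined with differential privacy (DP) (Dwork et al., 2006). A generative teacher answers with a distribution, and much of what it knows lies in outputs that are individually unlikely. Cohen et al. (2023) showed that this diversity need not cost privacy. Their framework generates text as follows.

### The hot PATE framework

1. Every teacher computes its next-token distribution on the current context.
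2. The teachers vote using shared randomness, and a DP rule turns the votes into a token or a failure symbol $\perp$.
3. The token is appended to the context and the step is repeated.

Each step has two guarantees. *Transfer:* if $c\ge\tau$ teachers give a token probability at least $q$, it is output with probability at least $\beta cq/n$. *Relevance:* no token is output with more than $\gamma$ times its average probability. Support $\tau=O(\varepsilon^{-1}\log(1/\delta))$ suffices for constant $\beta$ and $\gamma$.

The object we want to transfer, however, is a record or a conversation, and repeating a one-token guarantee has two costs. First, privacy losses compose, so standard accounting needs about $\sqrt\ell$ teachers for $\ell$ tokens. Second, the guarantees decay. The factor $\beta$ is paid at every token, and tokens supported by different groups of teachers can form a text that no teacher would produce.

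For a fixed prompt one can, in principle, treat the entire response as one token. This is not possible when tokens are streamed, or when a user's next message depends on what was already released. We are led to the following question:

*How much teacher support is needed to preserve the diversity of an entire transcript, when its tokens are released one at a time?*

**Overview** In Sections 2 and 3 we define the online model and apply the hot PATE requirements, unchanged, to transcripts. We show that an aggregator without memory must have $\gamma/\beta$ exponential in $\ell$ when $\tau<n$, even if privacy is ignored.

Our main result bounds the least support $\tau^*$ that permits $\beta=1-\alpha$ and $\gamma=1$:

$$\frac{\ln(\ell/144)}{9\alpha\varepsilon}\ \le\ \tau^*\ \le\ O\!\left(\frac{\ln(\ell+1)}{\alpha\varepsilon}\,\ln^2\frac{64}{\delta}\right).$$

Both bounds assume $\varepsilon\le1$. The upper bound assumes $\delta\le\alpha$ and at least that many teachers. The lower bound assumes $\alpha\le1/2$, $\delta\le1/(44n)$ and at least two tokens in the vocabulary. For example, take constant $\alpha$ and $\varepsilon$, $\tau=n/2$ and $\delta=n^{-2}$. Then the longest transcripts whose diversity can be preserved have length between $e^{\Omega(n/\log^2n)}$ and $e^{O(n)}$.

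Section 4 presents the aggregator. It samples according to a concave *potential* of the teachers' likelihoods for the whole prefix. The main difficulty is to keep the stopping time private, because it depends on normalizing constants accumulated over arbitrarily many rounds. We resolve this by requiring that the potential stay concave after we subtract almost all of its leave-one-out version. Section 5 constructs two such potentials, and Section 6 gives the lower bound.

Our aggregator tends to stop once the teachers' transcript distributions no longer overlap. Hot PATE can continue in that situation, with its per-token guarantee and further privacy cost.

**Related work** Private text generation is usually analyzed by composition over tokens (Flemings et al., 2024). Data-dependent methods discount rounds in which the teachers agree closely or a public model suffices (Papernot et al., 2018; Ginart et al., 2022; Cohen & Lyu, 2023; Amin et al., 2024). They do not give multiplicative guarantees for transcripts.

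For stable deterministic answers, logarithmic dependence on $\ell$ follows from the sparse vector technique (Dwork et al., 2009; Bassily et al., 2018), which also inspired our stopping rule. The closest mechanism for randomized teachers that we know of is that of Sharma et al. (2024). They apply sparse vector to the sum of the teachers' prefix likelihoods. Their threshold exceeds one, so a prefix passes reliably only if its average probability exceeds $1/n$. Our guarantee covers arbitrarily small probabilities, as diverse text requires.

Several methods compare likelihoods of a completed output before releasing it (Bindschaedler et al., 2017; Vyas et al., 2023; Kalai et al., 2025). In particular, Kalai et al. sample in proportion to a trimmed sum of likelihoods, for robustness rather than DP. Our first potential is a smoothed trimmed sum. Abad et al. (2025) use prefix likelihoods during decoding, also without DP. Our second potential borrows the idea of amplification by subsampling (Kasiviswanathan et al., 2011).

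Our lower bound adapts the nested-interval argument that Cohen et al. (2024) gave for online threshold monitoring. The $\log\ell$ phenomenon is theirs, and we derive its dependence on $\alpha$, $\varepsilon$ and $\tau$ in the present setting. Our principal contribution is the construction, which shows that arbitrary randomized teachers cost little more than the deterministic ones in this lower bound.

## 2 STREAMING PATE

Let $V$ be a finite vocabulary. A *teacher* maps contexts to distributions over $V$. Each round proceeds as follows:

1. The user may append text to the context, depending on all earlier outputs.
2. The aggregator receives the teachers' next-token distributions $(\mathbf p^{(i)})_{i\in[n]}$.
3. It releases a token, which is appended to the context, or it releases $\perp$ and halts.

Such an *online aggregator* may keep any secret state, but it has no other access to the teachers. It is $(\varepsilon,\delta)$-DP if, for every user and every number of rounds, replacing one teacher changes the probability of any set of outputs from $p$ to at most $e^\varepsilon p+\delta$.

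By conditioning on the user's coins, we may assume that the user is deterministic. The context is then determined by the string $v\in V^*$ of released tokens, which we call the *transcript*. Write

$$x_i(v):=\prod_{t=1}^{|v|}p^{(i)}(v_t\mid v_{<t})$$

for the probability that teacher $i$, facing this user alone, begins with $v$. The vector $\mathbf x(v)=(x_i(v))_{i\in[n]}$ satisfies

$$\mathbf x(\emptyset)=\mathbf 1,\qquad \sum_{j\in V}\mathbf x(vj)=\mathbf x(v).\tag{1}$$

Let $P(v)$ be the probability that the aggregator's output begins with $v$.

## 3 PRIVATE AND DIVERSE TRANSCRIPTS

For $\ell=1$, the following is the definition of Cohen et al. (2023).

**Definition 1** (Diversity preservation for transcripts). Let $\tau\in[n]$ and $0<\beta\le1\le\gamma$. An online aggregator is *$(\tau,\beta,\gamma)$-diversity-preserving up to length $\ell$* if the following hold for all teachers, all users and all $v$ with $1\le|v|\le\ell$.

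1. (Transfer) For every $q\in[0,1]$, if $c_{v,q}:=|\{i:x_i(v)\ge q\}|\ge\tau$, then $P(v)\ge\beta\,\frac{c_{v,q}}{n}\,q$.
2. (Relevance) $P(v)\le\frac\gamma n\sum_i x_i(v)$.

**Remark 1** (common components). *Suppose a common model $s$ and a weight $\lambda$ satisfy $x_i(v)\ge\lambda s(v)$ for all $i$ and $v$. This is the transcript analogue of the mixtures studied in hot PATE. Transfer gives $P(v)\ge\beta\lambda s(v)$, although the aggregator knows neither $s$ nor $\lambda$. When $\tau\ll n$, components shared by small groups are also transferred, in proportion to the group sizes.*

We first explain why a better one-token aggregator cannot meet this definition. Call an aggregator *memoryless* if its output distribution in each round depends only on the current teacher distributions and the public history. The hot PATE samplers, run with fresh randomness in each round, are of this type.

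**Lemma 1** (memory is necessary). *Let $|V|\ge2$ and let $n$ divide $\ell$. If a memoryless aggregator, private or not, is $(\tau,\beta,\gamma)$-diversity-preserving up to length $\ell$, then*

$$\gamma/\beta\ \ge\ (\tau/n)\,2^{\ell(1-\tau/n)}.$$

Such an aggregator cannot tell whether the same teachers dissent in every round or the teachers take turns. This proof and the other deferred proofs are in Appendix A.

## 4 AGGREGATION WITH A POTENTIAL

Fix $\varepsilon,\sigma\in(0,1]$ and $\delta\in(0,1)$. The parameter $\sigma$ will control how the guarantee depends on length. Set

$$\kappa:=\frac{\delta}{64},\qquad L:=\ln\frac1\kappa,\qquad \eta:=\frac{\varepsilon\sigma}{14L},\qquad m:=\frac L\eta.\tag{2}$$

Note that $L>4.1$ and $\eta<1/50$. Let $\mathbf x^{-i}$ denote $\mathbf x$ with coordinate $i$ set to zero. A function $f$ is *superadditive* if $f(\mathbf x+\mathbf z)\ge f(\mathbf x)+f(\mathbf z)$. Concave, positively homogeneous functions are superadditive, and nonnegative superadditive functions are monotone.

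**Definition 2** (Admissible potential). A function $W:\mathbb R_{\ge0}^n\to\mathbb R_{\ge0}$ is *admissible* if the following hold for all $\mathbf x$ and $i$.

- (A1) $W$ is superadditive, $W(\mathbf x)\le\sum_kx_k$, and $W(\mathbf x)>0$ when $\mathbf x\ne\mathbf 0$.
- (A2) $W(\mathbf x)\le e^\eta W(\mathbf x^{-i})+4\kappa x_i$.
- (A3) The function $\mathbf x\mapsto W(\mathbf x)-e^{-\eta}W(\mathbf x^{-i})$ is superadditive.
- (A4) $W(\mathbf 1^{-i})\ge4/\eta$.

By (1) and (A1), the numbers $W(\mathbf x(vj))/W(\mathbf x(v))$ sum over $j$ to some $Z\in(0,1]$. It is tempting to use them as token probabilities and fail with probability $1-Z$, but the time of failure would leak. With the potentials of Section 5, identical teachers never cause such a failure. A single teacher who departs from the others in round $t$ causes one in that very round, with probability about $1/n$.

Algorithm 1 instead spreads the failures over time, using one extra scalar $T$.

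**Algorithm 1:** StreamAgg

---

**Input:** an admissible potential $W$

1. With probability $1-W(\mathbf 1)/n$, release $\perp$ and halt.
2. Set $\mathbf x\leftarrow\mathbf 1$ and $T\leftarrow1$.
3. In each round, on receiving $(\mathbf p^{(i)})_{i\in[n]}$:
   - For each $j\in V$, set $w_j\leftarrow W\big((x_ip^{(i)}_j)_{i\in[n]}\big)$.
   - Set $Z\leftarrow\sum_jw_j/W(\mathbf x)$, and then $T\leftarrow1+T\,Z^{1/\sigma}$.
   - With probability $1-(1-1/T)^\sigma$, release $\perp$ and halt.
   - Otherwise release $y\in V$ with probability $w_y/\sum_jw_j$, and set $x_i\leftarrow x_ip^{(i)}_y$ for all $i$.

---

The output probabilities have a closed form.

**Lemma 2** (transfer and relevance). *Let $|v|=t\ge1$. If $\mathbf x(v)=\mathbf 0$, then $P(v)=0$. Otherwise, let $T_t$ be the value of $T$ after the update in round $t$ along $v$. Then*

$$P(v)=\frac{W(\mathbf x(v))}{n\,T_t^{\sigma}}\qquad\text{and}\qquad1\le T_t\le t+1.$$

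The total loss over $t$ rounds is thus at most a factor $(t+1)^\sigma$. The main technical statement is the next one.

**Lemma 3** (privacy). *With an admissible potential, Algorithm 1 is $(\varepsilon,\delta)$-DP for any number of rounds.*

The proof does not compose over rounds. Condition (A2) limits one teacher's effect on $W$. Condition (A3) lets us regard that teacher's contribution as a generative process of its own. Except on paths of total weight $O(\kappa)$, the normalizers of this process multiply to at least $\kappa$, and so do those of the leave-one-out process. We deduce that the teacher changes every product of the values $Z$ by a factor at most $e^{3\eta L}$, however many rounds the product spans.

## 5 CONSTRUCTING POTENTIALS

### 5.1 AN EFFICIENT POTENTIAL

For $\theta\in(0,1]$, let $g_\theta(c):=\theta^{-1}\ln(1-\kappa+\kappa e^{\theta c})$. Write $c_q(\mathbf x):=|\{i:x_i\ge q\}|$, and let $x_{(1)}\ge\dots\ge x_{(n)}$ be the sorted coordinates. Define

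$$W_\theta(\mathbf x):=\int_0^\infty g_\theta(c_q(\mathbf x))\,dq=\sum_{k=1}^n\big(g_\theta(k)-g_\theta(k-1)\big)\,x_{(k)}.$$

This sum smoothly discards roughly the $L/\theta$ largest likelihoods.

**Lemma 4** (smooth trimming). *The function $W_\theta$ satisfies (A1), and it satisfies (A3) with $\theta$ in place of $\eta$. Moreover,*

$$W_\theta(\mathbf x)\le e^\theta W_\theta(\mathbf x^{-i})+2\kappa x_i,\qquad W_\theta(\mathbf x)\ge\int_0^\infty\big(c_q(\mathbf x)-L/\theta\big)_+\,dq.$$

*If $n\ge2m$, then $W_\eta$ is admissible.*

### 5.2 A SHARPER POTENTIAL

Trimming discards about $m$ teachers even when all of them agree. To avoid this loss, let $S\subseteq[n]$ contain each teacher independently with probability $\pi:=\eta/5$, and let $\mathbf x_S$ be $\mathbf x$ with the coordinates outside $S$ set to zero. Using $W_\theta$ with $\theta=1$, define

$$G(\mathbf x):=\min\Big\{\sum_ix_i,\ 2W_1(\mathbf x)\Big\},\qquad W^*(\mathbf x):=\frac1\pi\,\mathbb E_S\,G(\mathbf x_S).$$

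This is a finite sum over subsets, and we do not claim that it can be evaluated efficiently.

**Lemma 5** (subsampled potential). *If $n\ge41m$, then $W^*$ is admissible. If $c_q(\mathbf x)\ge40m$, then $W^*(\mathbf x)\ge(1-\kappa)\,c_q(\mathbf x)\,q$.*

### 5.3 THE RESULTING GUARANTEES

**Theorem 1** (upper bound). *Let $\varepsilon\in(0,1]$, $\alpha,\delta\in(0,1)$, $\ell\ge1$, and*

$$m=\frac{28\ln^2(64/\delta)\,\ln(\ell+1)}{\alpha\varepsilon}.$$

*For every finite $V$ and $n\ge\tau$, there is an $(\varepsilon,\delta)$-DP online aggregator that is $(\tau,1-\alpha,1)$-diversity-preserving up to length $\ell$ in each of the following cases.*

*(a) $\tau\ge2m/\alpha$. Here the aggregator uses $O(|V|\,n\log n)$ operations on reals per round.*

*(b) $\tau\ge41m$ and $\delta\le\alpha$.*

*Proof.* Take $\sigma=\alpha/(2\ln(\ell+1))\le1$. Then $m$ agrees with (2), and $(\ell+1)^{-\sigma}\ge1-\alpha/2$. Run Algorithm 1 with $W=W_\eta$ in case (a) and $W=W^*$ in case (b). These potentials are admissible by Lemmas 4 and 5, so Lemma 3 gives privacy. Lemma 2 and (A1) give relevance.

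Suppose $c=c_{v,q}\ge\tau$. Then $W(\mathbf x(v))$ is at least $(c-m)q$ in case (a) and at least $(1-\kappa)cq$ in case (b). Both quantities are at least $(1-\alpha/2)cq$, so Lemma 2 gives $P(v)\ge(1-\alpha)cq/n$. In case (a), each evaluation of $W$ takes one sort. ∎

The length $\ell$ enters only through $\sigma$. If the interaction continues to a length $t>\ell$, privacy and relevance still hold, and the transfer factor is at least $(1-\alpha/2)(t+1)^{-\sigma}$.

When the teachers overlap well, the pointwise bound also makes failure unlikely.

**Corollary 1** (fidelity). *Fix a user and any distribution $s$ on $V^\ell$. Suppose the teachers' length-$\ell$ transcript distributions have average total variation distance $\nu$ from $s$. Then the output in $\ell$ rounds of the aggregator of Theorem 1(a), failures included, is within total variation distance $\nu+\alpha$ of $s$.*

## 6 A LOWER BOUND

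**Theorem 2** (lower bound). *Let $|V|\ge2$, $\varepsilon\in(0,1]$ and $\delta\le\beta/(22n)$. Suppose an $(\varepsilon,\delta)$-DP online aggregator is $(\tau,\beta,\gamma)$-diversity-preserving up to length $\ell$, and put $\alpha:=1-\beta/\gamma$. Then*

$$\ell\ \le\ 72\,(\gamma/\beta)\,e^{9\alpha\varepsilon\tau}.$$

*In particular, if $0<\alpha\le1/2$, then $\tau\ge\ln(\ell/144)/(9\alpha\varepsilon)$.*

The proof uses only deterministic teachers and a silent user. It applies to homogeneous ensembles ($\tau>n/2$) as well as heterogeneous ones ($\tau\ll n$).

**Remark 2** (the condition on $\delta$). *The condition cannot be relaxed by more than a constant factor. An aggregator can follow one uniformly random teacher with probability $\beta$ and fail otherwise. This is $(0,\beta/n)$-DP and $(1,\beta,1)$-diversity-preserving at every length.*

## CONCLUSION

The one-token guarantee of hot PATE extends to whole interactive transcripts with support logarithmic in their length. Where Theorems 1(b) and 2 both apply and $\alpha\le1/2$, the dependence on $\ell$, $\varepsilon$ and $\alpha$ is optimal. We leave open the factor $\log^2(1/\delta)$ between the bounds and an efficient aggregator with the optimal dependence on $\alpha$. Our constants are large, and we have not evaluated the method empirically.

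## A PROOFS

### A.1 MEMORYLESS AGGREGATORS

*Proof of Lemma 1.* Fix tokens $a\ne b$ and a silent user, and index the teachers by $\mathbb Z_n$. For $k\in\mathbb Z_n$, define *input $k$* as follows. Teachers $k+1,\dots,k+n-\tau$ are uniform on $\{a,b\}$, and the other $\tau$ teachers put all their mass on $a$. Let $f_t(k)$ be the probability that the aggregator releases $a$ on input $k$ after the history $a^{t-1}$.

If every round has input $k$, transfer gives

$$\prod_{t=1}^\ell f_t(k)\ge\beta\tau/n.$$

If round $t$ has input $k+t$, every teacher is uniform in exactly $\ell(1-\tau/n)$ rounds. Relevance then gives

$$\prod_{t=1}^\ell f_t(k+t)\le\gamma\,2^{-\ell(1-\tau/n)}.$$

Multiply each inequality over all $k\in\mathbb Z_n$. The two left sides become equal, and taking $n$-th roots proves the lemma. ∎

### A.2 OUTPUT PROBABILITIES

*Proof of Lemma 2.* A token with $w_j=0$ is never released, which handles the case $\mathbf x(v)=\mathbf 0$. Otherwise, let $Z_s\in(0,1]$ be the value of $Z$ in round $s$, and let $T_0=1$. Unrolling the update gives

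$$T_t=1+\sum_{s=1}^{t}(Z_sZ_{s+1}\cdots Z_t)^{1/\sigma}\in[1,t+1].\tag{3}$$

The update also gives $(1-1/T_s)^\sigma=Z_s(T_{s-1}/T_s)^\sigma$. Hence the conditional probability of releasing $v_s$ in round $s$ is

$$\left(\frac{T_{s-1}}{T_s}\right)^{\sigma}\frac{W(\mathbf x(v_{\le s}))}{W(\mathbf x(v_{<s}))}.\tag{4}$$

These factors telescope, and Step 1 contributes $W(\mathbf 1)/n$. ∎

### A.3 PRIVACY

We write $u\preceq v$ if $u$ is a prefix of $v$, including $u=\emptyset$ and $u=v$. For $U:V^*\to\mathbb R_{\ge0}$, let $U_+(v):=\sum_jU(vj)$. Call $U$ a *subflow* if $U_+\le U$ everywhere. For a subflow, $U_+(v)>0$ implies $U_+(u)>0$ for all $u\preceq v$. In that case define

$$R_U(v):=\prod_{u\preceq v}\frac{U(u)}{U_+(u)}.$$

Every factor in this product is at least one.

**Lemma 6** (large normalizing products are rare). *Let $U$ be a subflow. Let $X$ be a prefix-free set with $U_+(v)>0$ and $R_U(v)>1/\kappa$ for all $v\in X$. Then $\sum_{v\in X}U_+(v)\le\kappa\,U(\emptyset)$.*

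*Proof.* Start a random walk at $\emptyset$. Move from $u$ to $uj$ with probability $U(uj)/U_+(u)$, and stop if $U_+(u)=0$. The walk visits $v\in X$ with probability $U_+(v)R_U(v)/U(\emptyset)$. It visits at most one element of $X$, so these probabilities sum to at most one. ∎

*Proof of Lemma 3.* The coin in Step 1 of the algorithm is independent of the teachers, so it suffices to prove privacy without it. Fix a deterministic user, a horizon $\ell$ and a teacher $i$.

Let $Q$ be the output law without Step 1. Let $Q'$ be the output law when, in addition, $\mathbf x$ is initialized to $\mathbf 1^{-i}$. The law $Q'$ does not depend on teacher $i$. We show that for every event $E$,

$$Q(E)\le e^{\varepsilon/2}Q'(E)+21\kappa\qquad\text{and}\qquad Q'(E)\le e^{\varepsilon/2}Q(E)+21\kappa.\tag{5}$$

Two ensembles that differ only in teacher $i$ have the same $Q'$. Since $21(1+e^{1/2})\kappa\le\delta$, the lemma follows from (5).

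**Step 1: three subflows.** Define

$$W(v):=W(\mathbf x(v)),\qquad W'(v):=W(\mathbf x(v)^{-i}),\qquad H(v):=W(v)-e^{-\eta}W'(v).$$

Monotonicity gives $W\ge W'$, so $H\ge(1-e^{-\eta})W'\ge0$. By (1), (A1) and (A3), all three functions are subflows. Put $M:=W'(\emptyset)$, which is at least $4/\eta$ by (A4).

Primes will denote quantities in the run with law $Q'$. Telescoping (4), the two runs reach a transcript $v$ of length $t$ with probabilities

$$Q(v)=\frac{W(v)}{W(\emptyset)\,T_t^\sigma},\qquad Q'(v)=\frac{W'(v)}{M\,(T'_t)^\sigma},\tag{6}$$

where a zero numerator means probability zero. Both probabilities are at most $W(v)/M$. From now on we consider only transcripts with $|v|\le\ell$ and $\mathbf x(v)\ne\mathbf 0$, as neither run reaches any other.

Call $v$ *exposed* if $4\kappa x_i(v)>\eta W'(v)$. By (A2), the inequalities $e^\eta+\eta\le e^{2\eta}\le2$, and $M\ge4/\eta$,

$$\begin{cases}W'(v)\le W(v)\le e^{2\eta}W'(v)&\text{if $v$ is not exposed,}\\ W(v)\le2\kappa M\,x_i(v)&\text{if $v$ is exposed.}\end{cases}\tag{7}$$

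The empty transcript is not exposed. Summing (A2) over the children of $v$ gives $W_+(v)\le e^\eta W'_+(v)+4\kappa x_i(v)$. In the same way,

$$\begin{cases}W'_+(v)\le W_+(v)\le e^{2\eta}W'_+(v)&\text{if }4\kappa x_i(v)\le\eta W'_+(v),\\ W_+(v)\le2\kappa M\,x_i(v)&\text{otherwise.}\end{cases}\tag{8}$$

**Step 2: critical transcripts.** Call $v$ *critical* if one of the following holds:

- (i) $4\kappa x_i(v)>\eta W'_+(v)$;
- (ii) condition (i) fails and $R_{W'}(v)>1/\kappa$;
- (iii) condition (i) fails and $R_H(v)>1/\kappa$.

If (i) fails, then $W'_+(v)>0$, because otherwise all coordinates of $\mathbf x(v)$ would vanish. Hence $H_+(v)>0$ too, and the products in (ii) and (iii) are defined. Every exposed transcript satisfies (i), since $W'_+\le W'$.

Let $X$ be the set of critical transcripts that have no critical proper prefix. This set is prefix-free, so $\sum_{v\in X}x_i(v)\le1$. We bound $\sum_{v\in X}W_+(v)$ by type.

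- Type (i) contributes at most $2\kappa M$, by (8).
- Type (ii) contributes at most $e^{2\eta}\kappa M$, by (8) and Lemma 6 applied to $W'$.
- For type (iii), (8) gives $W_+(v)\le e^{2\eta}H_+(v)/(1-e^{-\eta})$, and (7) gives $H(\emptyset)\le(e^{2\eta}-e^{-\eta})M$. By Lemma 6 applied to $H$, the contribution is at most $e^{2\eta}(1+e^\eta+e^{2\eta})\kappa M$.

Since $\eta<1/50$, we obtain

$$\sum_{v\in X}W_+(v)\le7\kappa M.\tag{9}$$

Let $\tilde Q$ and $\tilde Q'$ be the laws of the two runs, modified so that any round begun at a critical transcript fails with certainty. A modified run differs from the original only if the original reaches some $v\in X$ and then releases a token. By (6) and (9),

$$d_{\rm TV}(Q,\tilde Q)\le7\kappa,\qquad d_{\rm TV}(Q',\tilde Q')\le7\kappa.\tag{10}$$

Any exposed transcript reached by a modified run lies in $X$. By (6) and (7), each modified run reaches an exposed transcript with probability at most $2\kappa$.

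**Step 3: the normalizers are stable.** Suppose that no prefix of $v$, including $v$ itself, is critical. For $u\preceq v$, the two runs use the normalizers $Z(u)=W_+(u)/W(u)$ and $Z'(u)=W'_+(u)/W'(u)$. Put

$$r:=\frac{H(u)}{W'(u)},\qquad r_+:=\frac{H_+(u)}{W'_+(u)},\qquad\text{so that}\qquad\frac{Z'(u)}{Z(u)}=\frac{e^{-\eta}+r}{e^{-\eta}+r_+}.$$

By (7) and (8), the last numerator and denominator both lie in $[1,e^{2\eta}]$. Therefore, between $\ln r$ and $\ln r_+$, the derivative of $z\mapsto\ln(e^{-\eta}+e^z)$ lies in $[0,1-e^{-3\eta}]\subseteq[0,3\eta]$. The mean value theorem gives $\xi_u\in[0,3\eta]$ with

$$\ln\frac{Z'(u)}{Z(u)}=\xi_u\ln\frac r{r_+}=\xi_u\left(\ln\frac{H(u)}{H_+(u)}-\ln\frac{W'(u)}{W'_+(u)}\right).$$

Both logarithms in the parentheses are nonnegative. Because $v$ is not critical, each of them sums to at most $L$ over $u\preceq v$. Consequently, for every set $\mathcal U$ of prefixes of $v$,

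$$\Big|\sum_{u\in\mathcal U}\ln\frac{Z'(u)}{Z(u)}\Big|\le\Delta:=3\eta L.$$

Applying this to each term of (3), we get, for $1\le t\le|v|+1$,

$$\frac{T_t}{T'_t},\ \ \frac{T_t-1}{T'_t-1}\ \in\ \big[e^{-\Delta/\sigma},\,e^{\Delta/\sigma}\big].\tag{11}$$

**Step 4: comparing outcomes.** An outcome of a modified run is either a transcript $v$ of length $\ell$, or a shorter transcript $v$ followed by $\perp$. In both cases $v$ has no critical proper prefix. Suppose that $v$ is not exposed.

If $v=\emptyset$, both runs reach it with probability one. Otherwise, apply (7) at $v$ and at $\emptyset$, and apply (11) at the parent of $v$. By (6), the probabilities of reaching $v$ are within a factor $e^{2\eta+\Delta}$ of each other.

It remains to compare the conditional probabilities of failing at $v$ when $|v|<\ell$. If $v$ is critical, both equal one. Otherwise, with $t=|v|+1$, they are

$$\varphi\Big(\frac1{T_t-1}\Big)\quad\text{and}\quad\varphi\Big(\frac1{T'_t-1}\Big),\qquad\text{where }\varphi(z):=1-(1+z)^{-\sigma}.$$

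The function $\varphi$ is increasing and concave with $\varphi(0)=0$, so $\varphi(\lambda z)\le\lambda\varphi(z)$ for $\lambda\ge1$. By (11), the two failure probabilities are within a factor $e^{\Delta/\sigma}$.

Thus every outcome whose transcript is not exposed has an absolute log-likelihood ratio, between $\tilde Q$ and $\tilde Q'$, of at most

$$2\eta+\Delta+\Delta/\sigma\le7\eta L/\sigma=\varepsilon/2.$$

The remaining outcomes have probability at most $2\kappa$ under each modified law. Together with (10), this gives

$$Q(E)\le e^{\varepsilon/2}\tilde Q'(E)+9\kappa\le e^{\varepsilon/2}Q'(E)+(9+7e^{1/2})\kappa.$$

The same argument applies with $Q$ and $Q'$ exchanged. Since $9+7e^{1/2}<21$, this proves (5). ∎

### A.4 THE POTENTIALS

We use the following theorem of Lovász (1983). Let $f:2^{[n]}\to\mathbb R$ satisfy $f(\emptyset)=0$ and be supermodular, meaning that

$$f(S\cup\{j,k\})-f(S\cup\{j\})-f(S\cup\{k\})+f(S)\ge0\quad\text{for all distinct }j,k\notin S.\tag{12}$$

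Then $\mathbf x\mapsto\int_0^\infty f(\{i:x_i\ge q\})\,dq$ is concave on $\mathbb R^n_{\ge0}$. This function is positively homogeneous, so it is also superadditive.

*Proof of Lemma 4.* Write $g=g_\theta$. We have $g(0)=0$ and

$$g'(c)=\frac{\kappa e^{\theta c}}{1-\kappa+\kappa e^{\theta c}}\in(0,1),\qquad g''=\theta g'(1-g')>0.$$

It follows that $(\ln g')'=\theta(1-g')\le\theta$ and $(\ln g'')'=\theta(1-2g')\ge-\theta$. The second differences

$$\omega(c):=g(c+2)-2g(c+1)+g(c)=\int_0^1\!\!\int_0^1g''(c+s+t)\,ds\,dt$$

therefore satisfy $\omega(c)>0$ and $\omega(c+1)\ge e^{-\theta}\omega(c)$.

The set function $g(|S|)$ is supermodular, and $0<g(c)\le c$ for $c>0$. This proves (A1).

For (A3), take $f(S)=g(|S|)-e^{-\theta}g(|S\setminus\{i\}|)$. The left side of (12) equals $\omega(|S|)$ if $i\in\{j,k\}$. Otherwise it equals $\omega(|S|)-e^{-\theta}\omega(|S\setminus\{i\}|)$. Both are nonnegative, so Lovász's theorem applies.

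Next, $g'(c+1)\le e^\theta g'(c)$ and $g(1)\le\kappa(e^\theta-1)/\theta\le2\kappa$. Integration gives $g(c+1)\le e^\theta g(c)+2\kappa$. For $q>0$ we have $c_q(\mathbf x)=c_q(\mathbf x^{-i})+\mathbb 1\{q\le x_i\}$, so integrating over $q$ proves the first inequality of the lemma. The second follows from $g(c)\ge\max\{0,c-L/\theta\}$.

Finally, if $n\ge2m$, then $W_\eta(\mathbf 1^{-i})\ge n-1-m\ge L/\eta-1\ge4/\eta$, which is (A4). ∎

*Proof of Lemma 5.* A minimum of superadditive functions is superadditive. So $G$ satisfies (A1), and by averaging so does $W^*$. Since $W_1\le G\le2W_1$, Lemma 4 gives

$$G(\mathbf x)\le2e\,G(\mathbf x^{-i})+4\kappa x_i.$$

Conditioning on whether $i\in S$,

$$W^*(\mathbf x)=(1-\pi)\,W^*(\mathbf x^{-i})+\mathbb E[G(\mathbf x_S)\mid i\in S].$$

The last term is superadditive in $\mathbf x$, and $1-\pi\ge e^{-\eta}$. This gives (A3). The last term is also at most $2e\pi W^*(\mathbf x^{-i})+4\kappa x_i$. Since $1+(2e-1)\pi\le e^\eta$, this gives (A2).

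Now let $c=c_q(\mathbf x)\ge40m$, and let $B\sim\mathrm{Bin}(c,\pi)$ count how many of these $c$ coordinates lie in $S$. By Lemma 4, $G(\mathbf x_S)\ge q\min\{B,2(B-L)\}$, and the right side equals $qB$ when $B\ge2L$. Since $c\pi\ge8L$, the Chernoff bound gives $\Pr[B<2L]\le e^{-c\pi/8}\le\kappa$. Therefore

$$W^*(\mathbf x)\ge\frac q\pi\,\mathbb E\big[B\,\mathbb 1\{B\ge2L\}\big]=cq\,\Pr[1+\mathrm{Bin}(c-1,\pi)\ge2L]\ge cq\Pr[B\ge2L]\ge(1-\kappa)cq.$$

If $n\ge41m$, this applies to $\mathbf 1^{-i}$ with $q=1$ and gives (A4). ∎

*Proof of Corollary 1.* We may assume $\nu+\alpha\le1$. For $v\in V^\ell$, restrict the integral in Lemma 4 to $q\le s(v)$. This gives

$$W_\eta(\mathbf x(v))\ge\sum_i\min\{x_i(v),s(v)\}-m\,s(v).$$

By Lemma 2 and $m/n\le\alpha/2$,

$$P(v)\ge\Big(1-\frac\alpha2\Big)\Big(\frac1n\sum_i\min\{x_i(v),s(v)\}-\frac\alpha2s(v)\Big).$$

The right side is at most $s(v)$. Summing over $v$ yields

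$$\sum_v\min\{P(v),s(v)\}\ge(1-\alpha/2)(1-\nu-\alpha/2)\ge1-\nu-\alpha.\qquad∎$$

### A.5 THE LOWER BOUND

*Proof of Theorem 2.* Fix tokens $a\ne b$ and a silent user. Teachers $\tau+1,\dots,n$ always put all their mass on $b$. Each of the first $\tau$ teachers has a *defection round*, possibly infinite. It puts all its mass on $a$ before that round, and on $b$ from that round on.

For a schedule $d$ of defection rounds, let $S_t(d):=P(a^t)$, which is nonincreasing in $t$. The *leak* of an interval of rounds $[r,s]\subseteq[2,\ell]$ is $S_{r-1}(d)-S_s(d)$. It is the probability that the output begins with $a^{r-1}$ but not with $a^s$. Since the aggregator is online, moving a defection round from $\infty$ to $r$ leaves $S_{r-1}$ unchanged.

Set

$$k:=\min\{\tau,\lfloor2\alpha\tau\rfloor+1\},\quad h:=\lfloor1/\varepsilon\rfloor,\quad J:=\lceil k/h\rceil,\quad B:=\lceil8\gamma/\beta\rceil.$$

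Then $k\ge\alpha\tau$, and

$$\beta\tau-\gamma(\tau-k)\ge\beta k/2.\tag{13}$$

Indeed, (13) is immediate if $k=\tau$. Otherwise $k>2\alpha\tau$, and the left side equals $\gamma(k-\alpha\tau)\ge\gamma k/2$.

Suppose for contradiction that $\ell>B\,8^J$. Let $d^0$ be the schedule with no defections. Relevance gives $S_1(d^0)\le\gamma\tau/n$, and transfer gives $S_\ell(d^0)\ge\beta\tau/n$. So the leak of $[2,\ell]$ is at most $\gamma\alpha\tau/n\le\gamma k/n$. This range contains $B$ disjoint intervals of length $8^J$. One of them, $I_0$, has leak $\mu_0\le\beta k/(8n)$.

Write $k=k_1+\dots+k_J$ with $1\le k_j\le h$. For $j=1,\dots,J$, split $I_{j-1}$ into eight equal intervals, and let $I_j$ be one with the least leak under $d^{j-1}$. Obtain $d^j$ by making $k_j$ further teachers defect in the first round of $I_j$. Let $\mu_j$ be the leak of $I_j$ under $d^j$. Since $k_j\varepsilon\le1$, group privacy gives

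$$\mu_j\le\frac e8\,\mu_{j-1}+e\,k_j\delta.$$

Let $\Lambda:=\sum_{j=0}^J\mu_j$. Summing the last inequality and using $e/8<1/2$ and $\delta\le\beta/(22n)$, we get

$$\Lambda\le2\mu_0+2ek\delta<\frac{\beta k}{2n}.\tag{14}$$

Let $r_j$ be the first round of $I_j$. The online property gives

$$S_{r_j-1}(d^j)=S_{r_j-1}(d^{j-1})\ge S_{r_{j-1}-1}(d^{j-1})-\mu_{j-1}.$$

Also $S_{r_0-1}(d^0)\ge\beta\tau/n$, and $I_J=\{r_J\}$. Hence, by (13) and (14),

$$S_{r_J}(d^J)\ \ge\ \frac{\beta\tau}n-\Lambda\ >\ \frac{\gamma(\tau-k)}n.$$

The intervals are nested, so all $k$ teachers have defected by round $r_J$. Only $\tau-k$ teachers give $a^{r_J}$ positive probability, and the last display contradicts relevance.

Therefore $\ell\le B\,8^J$. Since $k-1\le2\alpha\tau$ and $h\ge1/(2\varepsilon)$, we have $J\le1+(k-1)/h\le1+4\alpha\varepsilon\tau$. The theorem follows from $B\le9\gamma/\beta$ and $4\ln8<9$. ∎
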